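\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sprox}{\widehat{\operatorname{prox}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for Operator Splitting\\ with Hamilton--Jacobi-based Proximals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Splitting algorithms need proximal operators, and these rarely have a formula. The Hamilton--Jacobi-based proximal (HJ-Prox) estimates them by a weighted average of Gaussian samples. Di, Chi and Wu Fung proved a finite-sample error bound for this estimator and deduced that splitting algorithms built on it converge almost surely. We prove a stronger error bound using two Gaussian integrations by parts and one application of Chebyshev's inequality. The proof needs no bias--variance decomposition, no separate control of the denominator, no Poincar\'e inequality and no concentration theorem. One deterministic lemma then gives convergence of the proximal point, proximal gradient, Douglas--Rachford, Davis--Yin and primal--dual hybrid gradient methods under weaker conditions on the sample sizes. The last two convergence statements need corrections, which we justify by counterexamples.
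\end{abstract}

\section{Introduction}

A splitting algorithm minimizes a sum of convex functions by treating one summand at a time, usually through its proximal operator. When only function values are available, that operator can be estimated by the HJ-Prox scheme of Osher, Heaton and Wu Fung \cite{OHW}. Di, Chi and Wu Fung \cite{DCW} showed that this substitution preserves convergence. Their central result is a high-probability bound on the error of one HJ-Prox call \cite[Theorem 3.3]{DCW}, from which they derive five convergence theorems.

Their proof first shows that the estimator is close to its infinite-sample limit, and then adds the distance from that limit to the proximal point. We show that the limit can be bypassed. The error of a weighted average is at most the weighted average of the errors of the samples. The latter exceeds a given level exactly when a certain sum of independent real random variables is positive, and Chebyshev's inequality bounds the probability of that event.

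\subsection{Contributions}
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item We give a one-page proof of \cite[Theorem 3.3]{DCW} under its original hypotheses. The proof also improves the factor $e^{2L^2t/\delta}$ in the sample size to $e^{L^2t/\delta}$.
\item We deduce almost sure convergence of all five algorithms from one sampling assumption, weaker than either of the two in \cite{DCW}. The fixed-point arguments are proved in full.
\item We show that the Davis--Yin and primal--dual statements of \cite{DCW} fail as printed. We prove them in their standard forms.
\end{itemize}

\section{Background}

For a proper, lower semicontinuous (LSC), convex function $f$ on $\R^n$ and $t>0$, let
\[
\prox_{tf}(x)=\operatorname*{arg\,min}_y\Big\{f(y)+\frac1{2t}\|y-x\|^2\Big\}.
\]
This map is the basic step of the proximal point method (PPM), proximal gradient descent (PGD), Douglas--Rachford splitting (DRS) \cite{LM}, Davis--Yin splitting (DYS) \cite{DY} and the primal--dual hybrid gradient method (PDHG) \cite{CP}. Such iterations are known to tolerate summable errors \cite{Com}. The main task is therefore to bound the error of an approximate proximal step, uniformly in its input.

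\subsection{The Sampled Hamilton--Jacobi-based Proximal}

Given $\delta>0$ and independent samples $Y_1,\dots,Y_N\sim\mathcal N(x,t\delta I)$, the HJ-Prox estimator and its error are
\begin{equation}\label{eq:def}
\sprox^{\delta}_{tf}(x)=\frac{\sum_{i=1}^N Y_i\,e^{-f(Y_i)/\delta}}{\sum_{i=1}^N e^{-f(Y_i)/\delta}},
\qquad
e(x)=\sprox^{\delta}_{tf}(x)-\prox_{tf}(x).
\end{equation}

Most of the literature concerns the limit $N\to\infty$. For finite convex $f$ this limit lies within $\sqrt{nt\delta}$ of the proximal point \cite{DL}; extensions and sharpness results are in \cite{LV,MPV,CPV}. Splitting with the limiting operator was studied in \cite{DCW0}. For finite $N$, Naldi, Labarri\`ere, Molinari and Villa \cite{NLMV} analyze PPM at fixed $\delta$, where the iterates approach a stationary point of a smoothed objective. The only earlier proof we know of the finite-sample bound considered here is that of \cite{DCW}, which follows the importance sampling analysis of \cite{APSS}.

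\section{HJ-Prox-based Operator Splitting}

We keep the overall plan of \cite{DCW}: bound one call, apply the Borel--Cantelli lemma, and argue along each sample path. This section states the results, and Appendices \ref{app:mc}--\ref{app:pdhg} prove them.

\subsection{Existing Results}

The analytic tool is Gaussian integration by parts. Let $G\sim\mathcal N(0,I_n)$, and let $v:\R^n\to\R^n$ be locally Lipschitz, with $v$ and its almost everywhere derivative bounded by $Ce^{C\|z\|}$. Integrating by parts along each coordinate line gives
\begin{equation}\label{eq:ibp}
\E\ip{G}{v(G)}=\E\operatorname{div}v(G).
\end{equation}

We also use the following textbook facts about convex functions \cite{BC}. Subdifferentials are monotone, and $p=\prox_{tf}(x)$ if and only if $(x-p)/t\in\partial f(p)$. Hence proximal maps are nonexpansive. The subdifferential of a sum of finite convex functions is the sum of their subdifferentials. A convex $L$-Lipschitz function has subgradients of norm at most $L$, and is differentiable almost everywhere by Rademacher's theorem. Finally, if $h$ is convex and $L'$-smooth, meaning that $\nabla h$ is $L'$-Lipschitz, then
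\begin{align}
h(v)&\le h(u)+\ip{\nabla h(u)}{v-u}+\tfrac{L'}2\|v-u\|^2,\label{eq:descent}\\
\|\nabla h(u)-\nabla h(v)\|^2&\le L'\ip{\nabla h(u)-\nabla h(v)}{u-v}.\label{eq:coco}
\end{align}

\subsection{Convergence Analysis}

The second assertion of the following theorem is \cite[Theorem 3.3]{DCW}.

\begin{theorem}[Monte Carlo Bound]\label{thm:mc}
Let $f:\R^n\to\R$ be convex and $L$-Lipschitz. For all $x\in\R^n$, $t,\delta,\varepsilon>0$ and $N\ge1$,
\begin{equation}\label{eq:tail}
P\Big(\|e(x)\|>\sqrt{nt\delta}+\varepsilon\Big)\le\frac{e^{L^2t/\delta}}{N}\Big(2+\frac{4nt\delta+L^2t^2}{\varepsilon^2}\Big).
\end{equation}
In particular, put $J_\star=e^{2L^2t/\delta}$ and $M_\star=nt\delta+(2\sqrt{nt\delta}+3Lt)^2$. If $\alpha\in(0,1)$ and $N\ge8J_\star/\alpha$, then
\begin{equation}\label{eq:orig}
P\bigg(\|e(x)\|>\sqrt{\frac{8J_\star M_\star}{\alpha N}}+\sqrt{nt\delta}\bigg)\le\alpha.
\end{equation}
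\end{theorem}

At iteration $k\ge1$ an algorithm calls \eqref{eq:def} with deterministic parameters $t_k,\delta_k,N_k$. Every call uses fresh samples. We impose the following on each function that is sampled.

\begin{assumption}\label{ass}
The sampled function is convex and $L$-Lipschitz, and with $J_k=e^{2L^2t_k/\delta_k}$,
\[
\sum_k\sqrt{t_k\delta_k}<\infty,\qquad \sum_k\frac{J_k}{N_k}<\infty.
\]
\end{assumption}

Assumptions 3.4 and 3.7 of \cite{DCW} each imply this one. They contain the first condition, and they require $J_k/N_k\le\alpha_k/8$ for a summable sequence $\alpha_k$. There, as here, $J_k$ is the constant of the error bound for the function being sampled. That function is $f+g$ for PPM, and each of $f$ and $g^*$ for PDHG.

\begin{corollary}[Summable Errors]\label{cor:sum}
Under Assumption \ref{ass}, let $e_k$ be the error of the call at iteration $k$, whose input may depend on all earlier samples. Then
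\begin{equation}\label{eq:simple}
P\big(\|e_k\|>2\sqrt{nt_k\delta_k}\big)\le 6J_k/N_k,
\end{equation}
and $\sum_k\|e_k\|<\infty$ almost surely.
\end{corollary}

We first treat the two methods whose step sizes may vary \cite[Theorems 3.5 and 3.6]{DCW}.

\begin{theorem}[HJ-Prox PPM and PGD]\label{thm:pgd}
Let $f,g:\R^n\to\R$ be convex, let $f+g$ have a minimizer, and let $\sum_kt_k=\infty$. Consider either of the iterations
\[
x_{k+1}=\sprox^{\delta_k}_{t_k(f+g)}(x_k),
\qquad
x_{k+1}=\sprox^{\delta_k}_{t_kg}\big(x_k-t_k\nabla f(x_k)\big),
\]
where for the second $f$ is $L'$-smooth and $t_kL'\le1$. Under Assumption \ref{ass}, almost surely $x_k$ tends to a minimizer of $f+g$.
\end{theorem}

The other three methods use constant step sizes \cite[Theorems 3.8--3.10]{DCW}.

\begin{theorem}[HJ-Prox DRS and DYS]\label{thm:dys}
Let $f,g,h:\R^n\to\R$ be convex, let $f+g+h$ have a minimizer, let $h$ be $L'$-smooth, and fix $t>0$ with $tL'<2$. Consider
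\begin{align*}
y_{k+1}&=\sprox^{\delta_k}_{tf}(x_k),\\
z_{k+1}&=\sprox^{\delta_k}_{tg}\big(2y_{k+1}-x_k-t\nabla h(y_{k+1})\big),\\
x_{k+1}&=x_k+z_{k+1}-y_{k+1}.
\end{align*}
Under Assumption \ref{ass} with $t_k=t$, almost surely $x_k$ converges, and $y_k$ and $z_k$ tend to a common minimizer of $f+g+h$. The case $h=0$, with any $t>0$, is DRS.
\end{theorem}

In the DRS notation of \cite{DCW}, our $(x_k,y_{k+1},z_{k+1})$ is $(z_k,x_{k+1/2},x_{k+1})$.

\begin{theorem}[HJ-Prox PDHG]\label{thm:pdhg}
Let $f,g$ be proper, LSC and convex, and let $g^*$ be the conjugate of $g$. Suppose that $f(x)+\ip{Ax}{y}-g^*(y)$ has a saddle point. Fix $\tau,\sigma>0$ with $\tau\sigma\|A\|^2<1$, and consider
\begin{align*}
y_{k+1}&=\sprox^{\delta_k}_{\sigma g^*}(y_k+\sigma Ax_k),\\
x_{k+1}&=\sprox^{\delta_k}_{\tau f}\big(x_k-\tau A^\top(2y_{k+1}-y_k)\big).
\end{align*}
Under Assumption \ref{ass}, with $t_k=\tau$ for $f$ and $t_k=\sigma$ for $g^*$, almost surely $x_k$ tends to a minimizer of $f(x)+g(Ax)$.
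\end{theorem}

\subsection{Why Is the Proof Shorter?}

In \cite[Appendices A and B]{DCW}, the error is split into a smoothing bias and a sampling error. The sampling error is a vector divided by a random scalar, and the two are controlled on separate events. The second moment of the numerator is rewritten under a tilted measure. It is then bounded using the Poincar\'e inequality for strongly log-concave measures, a second proximal point, and two more applications of the bias bound. The second moment of the weight is bounded by the Gaussian concentration theorem.

We take norms before averaging. If sample $i$ has weight $W_i$ and lies at distance $R_i$ from the proximal point, then
\begin{equation}\label{eq:key}
\|e(x)\|>c\quad\Longrightarrow\quad\sum_iW_i(R_i-c)>0.
\end{equation}
The right side has no denominator, no vectors and no infinite-sample limit. The step is affordable because the known proof of the bias bound controls the weighted mean of the distance itself by $\sqrt{nt\delta}$. Moreover, all moments are now centered at the proximal point, where a subgradient is known. One integration by parts therefore bounds both $\E[W_iR_i^2]$ and $\E[W_i^2R_i^2]$, which removes the Poincar\'e inequality and the second proximal point. Another bounds $\E W_i^2$.

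The individual tools are classical. Clearing the denominator of a ratio is the device behind Fieller's confidence intervals \cite{Fie}. The first bound of Lemma \ref{lem:dist}, with its proof, is known \cite{DL,MPV,DCW}; see also \cite{DM}. Lemma \ref{lem:weight} is a known reverse H\"older inequality, usually derived from the logarithmic Sobolev inequality \cite{AMS,Mil}. We prove it by the rotation of Maurey and Pisier \cite{Pis}, as in the Gaussian covariance identity \cite{Hou}. Our contribution is the reduction \eqref{eq:key} and the observation that these elementary moment bounds then give the whole theorem.

\subsection{Discussion of the Hypotheses}\label{sec:disc}

The assumptions of \cite{DCW} also require $\sum_k\sqrt{J_kM_k/(\alpha_kN_k)}<\infty$, where $M_k$ is $M_\star$ at $(t_k,\delta_k)$. We do not need this condition. It is a real restriction: for $L>0$, $t_k=1/k$ and $N_k=\lceil8J_k/\alpha_k\rceil$, it fails because $\sqrt{M_k}\ge3L/k$.

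Two of our hypotheses are implicit in \cite{DCW}. A solution must exist, which enters there as the requirement that the fixed-point set be nonempty. The step sizes of PPM and PGD must have a divergent sum. The assumption in \cite{DCW} says ``at rate $\mathcal O(1/k)$'', and the proofs use $\sum_kt_k=\infty$.

Two further differences are corrections. For DYS, \cite[Theorem 3.9]{DCW} says that $x_k$ tends to a minimizer, whereas the sequences that do so are $y_k$ and $z_k$. For PDHG, \cite[Theorem 3.10]{DCW} has $y_{k+1}$ in place of the extrapolated point $2y_{k+1}-y_k$ of \cite{CP}.

\section{Examples}\label{sec:ex}

These examples show that the step size condition and both corrections are needed. In each, $n=1$, $\delta_k=k^{-4}$, $\alpha_k=2^{-k-1}$, and $N_k$ is large enough for the assumptions of \cite{DCW}.

\subsection{Summable Step Sizes}
Take $f=0$, $g=|\cdot|$ and $t_k=2^{-k}$ in PPM or PGD. By \eqref{eq:simple}, with probability at least $1/2$ every error is at most $2\sqrt{t_k\delta_k}$. The iterates then travel a total distance of at most $\sum_k(t_k+2\sqrt{t_k\delta_k})<\infty$. If $|x_1|$ exceeds this constant, they cannot tend to the minimizer $0$.

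\subsection{The Limit of the DYS Sequence}
Take $f(x)=x$, $g(x)=2|x|$ and $h=0$. The only minimizer is $0$, so $y_k\to0$ almost surely by Theorem \ref{thm:dys}. Since $\prox_{tf}(x)=x-t$ and the errors vanish, $x_k\to t\ne0$.

\subsection{PDHG Without Extrapolation}
The exact method without extrapolation can fail to converge \cite{HYY}, and so can the sampled one. Let $A=1$, $\tau=\sigma=1/2$ and $f=0$, and let $g$ be the indicator of $\{0\}$, so that $g^*=0$. The only minimizer is $0$, and $(0,0)$ is a saddle point. All weights in \eqref{eq:def} are equal, so $u_k=(x_k,y_k)$ satisfies
\[
u_{k+1}=Ku_k+\xi_k,\qquad K=\begin{pmatrix}3/4&-1/2\\1/2&1\end{pmatrix}.
\]
The $\xi_k$ are independent nondegenerate Gaussian vectors, and their norms are almost surely summable by Corollary \ref{cor:sum}. The matrix $K$ has determinant $1$ and trace $7/4$, so it is similar to a rotation and its integer powers are bounded. Hence $K^{-k}u_{k+1}\to u_1+\sum_{j\ge1}K^{-j}\xi_j$. This limit has a density, so almost surely $u_k\not\to0$. As $y_{k+1}=2(x_k-x_{k+1})+o(1)$, it follows that almost surely $x_k\not\to0$.

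\section{Limitations and Future Work}

The reduction \eqref{eq:key} measures distance to the proximal point. It gives no rate of convergence to the infinite-sample operator, which is the relevant quantity when $\delta$ is held fixed \cite{NLMV}.

The sample size remains exponential in $\ell^2=L^2t/\delta$, and for this estimator that cannot be avoided. Take $f(z)=-Lz_1$ and $\ell\ge2\sqrt n$. The event $\|e(x)\|\le2\sqrt{nt\delta}$ requires the first coordinate of some sample to exceed its mean by at least $\ell-2\sqrt n$ standard deviations. Its probability is thus at most $Ne^{-(\ell-2\sqrt n)^2/2}$. For fixed $n$, the best coefficient of $\ell^2$ in the exponent lies between $1/2$ and $1$, and we do not determine it.

\section{Conclusion}

The error of HJ-Prox is controlled by the sign of one scalar sum, whose first two moments are bounded by Gaussian integration by parts. This gives the finite-sample theorem of \cite{DCW} with better constants, and with it the almost sure convergence of the sampled splitting methods.

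\appendix

\section{Proof of the Monte Carlo Bound}\label{app:mc}

The substitution $y=x+\sqrt{t\delta}\,z$ makes the samples standard Gaussian and divides the error by $\sqrt{t\delta}$. It replaces $f$ by $f(x+\sqrt{t\delta}\,z)/\delta$, which is convex and $\ell$-Lipschitz with $\ell^2=L^2t/\delta$. Rescaling $\varepsilon$ as well, we may assume $x=0$ and $t=\delta=1$. The claim \eqref{eq:tail} becomes
\begin{equation}\label{eq:norm}
P\big(\|e(0)\|>\sqrt n+\varepsilon\big)\le\frac{e^{\ell^2}\,(4n+\ell^2+2\varepsilon^2)}{N\varepsilon^2}.
\end{equation}
Let $p=\prox_f(0)$, so that $-p\in\partial f(p)$ and $\|p\|\le\ell$. For $G\sim\mathcal N(0,I_n)$ put
\[
w=e^{-f},\qquad W=w(G),\qquad R=\|G-p\|.
\]
Adding a constant to $f$, we may assume $\E W=1$. The function $w$ is locally Lipschitz, $w(z)\le w(0)e^{\ell\|z\|}$, and $\|\nabla w\|\le\ell w$ almost everywhere. These bounds justify both uses of \eqref{eq:ibp} below and, by dominated convergence, the differentiation under the expectation.

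\begin{lemma}[Weighted Distances]\label{lem:dist}
$\E[WR^2]\le n$ and $\E[W^2R^2]\le(2n+\ell^2)\,\E W^2$.
\end{lemma}

\begin{proof}
Monotonicity of $\partial f$ gives $\ip{G-p}{\nabla f(G)+p}\ge0$. Applying \eqref{eq:ibp} to $v(z)=w(z)^j(z-p)$ for $j=1,2$, we get
\[
n\,\E W^j=\E\big[W^j\ip{G-p}{G+j\nabla f(G)}\big]\ge\E\big[W^j\ip{G-p}{G-jp}\big].
\]
For $j=1$ this is the first bound. For $j=2$, use
\[
2\ip{G-p}{G-2p}=R^2+\|G-2p\|^2-\|p\|^2\ge R^2-\ell^2.\qedhere
\]
\end{proof}

\begin{lemma}[Second Moment of the Weight]\label{lem:weight}
$\E W^2\le e^{\ell^2}$.
\end{lemma}

\begin{proof}
Let $G'$ be an independent copy of $G$. For $0\le\theta\le\pi/2$ set
\[
U=G\cos\theta+G'\sin\theta,\qquad V=-G\sin\theta+G'\cos\theta,\qquad \varphi(\theta)=\E[w(G)w(U)].
\]
Then $U,V$ are independent standard Gaussian vectors, $dU/d\theta=V$, and $G=U\cos\theta-V\sin\theta$. Applying \eqref{eq:ibp} in $V$ with $U$ fixed gives
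\[
\varphi'(\theta)=\E\big[w(G)\ip{\nabla w(U)}{V}\big]=-\sin\theta\;\E\ip{\nabla w(G)}{\nabla w(U)}\ge-\ell^2\sin\theta\;\varphi(\theta).
\]
So $\log\varphi(\theta)-\ell^2\cos\theta$ is nondecreasing. Now compare $\varphi(0)=\E W^2$ with $\varphi(\pi/2)=(\E W)^2=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mc}]
Put $c=\sqrt n+\varepsilon$ and $X=W(R-c)$. Let $(W_i,R_i,X_i)$ be the independent copies of $(W,R,X)$ given by the $N$ samples. The triangle inequality gives $\|e(0)\|\le\sum_iW_iR_i/\sum_iW_i$, so $\|e(0)\|>c$ implies $\sum_iX_i>0$.

By Cauchy--Schwarz and Lemma \ref{lem:dist},
\[
\E X\le\sqrt{\E W\cdot\E[WR^2]}-c\le-\varepsilon.
\]
Since $(R-c)^2\le R^2+c^2\le R^2+2n+2\varepsilon^2$, the two lemmas give
\[
\E X^2\le e^{\ell^2}(4n+\ell^2+2\varepsilon^2).
\]
Chebyshev's inequality yields $P(\sum_iX_i>0)\le\E X^2/(N\varepsilon^2)$. This proves \eqref{eq:norm}, and hence \eqref{eq:tail}.

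For \eqref{eq:orig}, return to the original variables and take $\varepsilon^2=8J_\star M_\star/(\alpha N)$. We have $e^{L^2t/\delta}\le J_\star$, $N\ge8J_\star/\alpha$ and $4nt\delta+L^2t^2\le M_\star$. The right side of \eqref{eq:tail} is therefore at most $\alpha/4+\alpha/8<\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sum}]
Condition on all earlier samples, and apply \eqref{eq:tail} with $\varepsilon=\sqrt{nt_k\delta_k}$. With $\ell^2=L^2t_k/\delta_k$, the bound is $e^{\ell^2}(6+\ell^2/n)/N_k\le6J_k/N_k$, whatever the input. This proves \eqref{eq:simple}. By Borel--Cantelli, almost surely $\|e_k\|\le2\sqrt{nt_k\delta_k}$ for all large $k$, and these bounds are summable.
\end{proof}

\section{Iterations with Summable Errors}\label{app:fejer}

From here on we fix a sample path on which the errors of all calls are summable. The remaining arguments are deterministic and standard. The first is a quasi-Fej\'er argument in the sense of \cite{Com}, and it holds for any norm on $\R^d$.

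\begin{lemma}[Perturbed Iterations]\label{lem:fejer}
Let $\Phi:\R^d\to[0,\infty)$ be continuous with nonempty zero set $S$. Let $a_k>0$ with $\sum_ka_k=\infty$, and suppose the maps $T_k$ satisfy
\begin{equation}\label{eq:fejer}
\|T_ku-s\|^2+a_k\Phi(T_ku)\le\|u-s\|^2\qquad(u\in\R^d,\ s\in S).
\end{equation}
If $\eta_k=\|u_{k+1}-T_ku_k\|$ is summable, then $u_k$ converges to a point of $S$.
\end{lemma}

\begin{proof}
Fix $s\in S$ and put $d_k=\|u_k-s\|$ and $v_k=T_ku_k$. Then $d_{k+1}\le\|v_k-s\|+\eta_k\le d_k+\eta_k$. So $d_k+\sum_{j\ge k}\eta_j$ is nonincreasing, $d_k$ converges, and $v_k$ is bounded. Also
\[
a_k\Phi(v_k)\le d_k^2-\|v_k-s\|^2\le d_k^2-d_{k+1}^2+2d_{k+1}\eta_k.
\]
Summing gives $\sum_ka_k\Phi(v_k)<\infty$, so $\liminf\Phi(v_k)=0$. Hence a subsequence of $v_k$ tends to some $\bar s\in S$, and $u_{k+1}\to\bar s$ along it. Since $\|u_k-\bar s\|$ converges, its limit is $0$.
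\end{proof}

In particular, suppose that a single map $T$ has a fixed point and is \emph{averaged}, meaning that for some $a>0$ and all $u,u'$,
\begin{equation}\label{eq:avg}
\|Tu-Tu'\|^2+a\,\|(Tu-u)-(Tu'-u')\|^2\le\|u-u'\|^2.
\end{equation}
Put $\Phi(u)=\|Tu-u\|^2$. As $T$ is nonexpansive, $\Phi$ is continuous and $\Phi(Tu)\le\Phi(u)$. Taking $u'=s$ in \eqref{eq:avg} gives \eqref{eq:fejer}, so the lemma applies with $S=\operatorname{Fix}T$.

\section{PPM and PGD Convergence}\label{app:pgd}

\begin{proof}[Proof of Theorem \ref{thm:pgd}]
PPM is PGD for the pair $(0,f+g)$ with $L'=0$, so it suffices to treat PGD. Let $F=f+g$, let $s$ minimize $F$, and let $v=T_ku=\prox_{t_kg}(u-t_k\nabla f(u))$. As in \cite{BT}, the optimality condition for $v$, convexity of $f$ and \eqref{eq:descent} give
\begin{align*}
g(v)-g(s)&\le\ip{(u-v)/t_k-\nabla f(u)}{v-s},\\
f(v)-f(s)&\le\ip{\nabla f(u)}{v-s}+\tfrac{L'}2\|u-v\|^2.
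\end{align*}
Adding and using $t_kL'\le1$, we get
\[
2t_k\big(F(v)-F(s)\big)\le2\ip{u-v}{v-s}+\|u-v\|^2=\|u-s\|^2-\|v-s\|^2.
\]
This is \eqref{eq:fejer} with $\Phi=F-\min F$ and $a_k=2t_k$. Since $x_{k+1}-T_kx_k$ is the error of one call, Lemma \ref{lem:fejer} applies.
\end{proof}

\section{DRS and DYS Convergence}\label{app:dys}

\begin{proof}[Proof of Theorem \ref{thm:dys}]
Increasing $L'$ slightly, we may assume $0<tL'<2$. The exact map of \cite{DY} is $Tx=x+z-y$, where $y=y(x)$ and $z=z(x)$ are determined by
\begin{equation}\label{eq:incl}
x-y\in t\,\partial f(y),\qquad 2y-x-t\nabla h(y)-z\in t\,\partial g(z).
\end{equation}
If $Tx=x$, then $y=z$, and adding the inclusions shows that $y$ is a minimizer. Conversely, for a minimizer $y$ choose $q\in\partial f(y)$ with $-q-\nabla h(y)\in\partial g(y)$. Then $y+tq$ is a fixed point.

Write $\Delta$ for the difference between the values at two inputs, and put $d=\Delta z-\Delta y$ and $b=\Delta(\nabla h(y))$. Adding the monotonicity inequalities for the two inclusions \eqref{eq:incl}, and then using \eqref{eq:coco}, gives
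\[
\ip{\Delta x+d}{d}\le-t\ip{b}{\Delta y+d}\le-\frac t{L'}\|b\|^2+t\|b\|\|d\|\le\frac{tL'}4\|d\|^2.
\]
Therefore
\[
\|\Delta x+d\|^2=\|\Delta x\|^2+2\ip{\Delta x+d}{d}-\|d\|^2\le\|\Delta x\|^2-(1-tL'/2)\|d\|^2,
\]
which is \eqref{eq:avg}.

Let $\kappa_k$ and $\zeta_k$ be the norms of the errors of the calls to $f$ and $g$, at their actual inputs. By nonexpansiveness of $\prox_{tg}$,
\[
\|y_{k+1}-y(x_k)\|=\kappa_k,\qquad\|z_{k+1}-z(x_k)\|\le(2+tL')\kappa_k+\zeta_k.
\]
Hence $\sum_k\|x_{k+1}-Tx_k\|<\infty$, and Lemma \ref{lem:fejer} gives $x_k\to\bar x\in\operatorname{Fix}T$. By continuity, $y_k$ and $z_k$ tend to the minimizer $y(\bar x)=z(\bar x)$.
\end{proof}

\section{PDHG Convergence}\label{app:pdhg}

\begin{proof}[Proof of Theorem \ref{thm:pdhg}]
Following \cite{HY}, for $u=(x,y)$ define
\[
B(u)=\big(\partial f(x)+A^\top y\big)\times\big(\partial g^*(y)-Ax\big),\qquad
Q=\begin{pmatrix}I/\tau&A^\top\\A&I/\sigma\end{pmatrix}.
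\]
The operator $B$ is monotone and its zeros are the saddle points. The matrix $Q$ is positive definite because $\tau\sigma\|A\|^2<1$. For the exact iteration map $T$, the two proximal optimality conditions read $Q(u-Tu)\in B(Tu)$. So the fixed points of $T$ are the saddle points, and
\[
\ip{Q\big((u-Tu)-(u'-Tu')\big)}{Tu-Tu'}\ge0.
\]
This is \eqref{eq:avg} with $a=1$ in the norm $\ip{Qu}{u}^{1/2}$.

Let $\kappa_k$ and $\zeta_k$ be the norms of the errors of the calls to $f$ and $g^*$. The two components of $u_{k+1}-Tu_k$ have Euclidean norms at most $\kappa_k+2\tau\|A\|\zeta_k$ and $\zeta_k$, which are summable. By equivalence of norms and Lemma \ref{lem:fejer}, $u_k$ tends to a saddle point $(\bar x,\bar y)$. There $-A^\top\bar y\in\partial f(\bar x)$ and $\bar y\in\partial g(A\bar x)$, so $\bar x$ minimizes $f(x)+g(Ax)$.
\end{proof}

\end{document}
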